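\documentclass[american]{article}
\usepackage[top=1in, bottom=1in, left=1.5in, right=1.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\no}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{The exact distribution of stable marriages\\ at exponential populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A marriage market with finitely many types has a unique stable matching at almost every vector of type masses. We find the distribution of this matching when the masses are independent exponential variables. For fixed preferences it has a product form. When preferences come from costs that are independent across pairs, with continuous and strictly increasing distribution functions, the preferences can be averaged out exactly: the types' cutoffs have the same law as the solution of explicit market-clearing equations in which only the masses are random. This holds at every market size. The same law governs the man-optimal matching of a discrete market with geometric type counts, if a woman type's cutoff is read from her best rejected applicant.
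\end{abstract}

\section{Introduction}

In the marriage problem of \citet{GS62}, each participant is one indivisible person. \citet{BB02} allow each participant to be a type with a divisible mass. \citet{ST26} study the correspondence $f$ from the vector of masses to the set of stable matchings. They prove that $f$ is continuous exactly where it is single-valued, and that this covers almost every population.

A population drawn from a density therefore has one stable matching, with no need for a selection rule. What is its distribution? When preferences are also random, the usual approach is to approximate. Each type is given a \textbf{cutoff}, the cost of the worst option it accepts, and the cutoffs are assumed to clear a smoothed version of the market. Our main result is that, for exponential masses, one particular smoothed market makes no error. Informally, it reads as follows.

\begin{thm*}
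Let the masses $p_v$ be independent exponentials with rates $\lambda_v$. Let each pair $(m,w)$ independently draw its two costs from a continuous, strictly increasing distribution function $F_{mw}$, and let being single cost $1$. Then the cutoffs of the stable matching have the same joint law as the solution $a$ of
\[
\sum_{u}\frac{-\log\bigl(1-F_{vu}(a_v,a_u)\bigr)}{\lambda_v+\lambda_u}\le p_v,\qquad 0<a_v\le 1,
\]
where $u$ ranges over the side opposite to $v$, and the first inequality binds whenever $a_v<1$.
\end{thm*}

The distributions may differ across pairs, and the two costs within a pair may be correlated. The theorem and its proof have several consequences.

\paragraph*{Fixed preferences.}
For any preference profile, the probability of each possible support is a simple product. It follows that when all pairs are acceptable, $f$ has exactly $\binom{|M|+|W|}{|M|}$ linear pieces, whatever the preferences are. Here $M$ and $W$ are the two sets of types.

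\paragraph*{School choice.}
There is an exact discrete version. It includes student-proposing deferred acceptance with individual students and independent geometric school capacities.

\paragraph*{Correlation of outcomes.}
Under the theorem's assumptions, cutoffs on the same side are nonnegatively correlated, and cutoffs on opposite sides are nonpositively correlated.

\paragraph*{Competition.}
Take about $n$ types per side, standard exponential masses, uniform costs, and an average of $d\to\infty$ acceptable partners per type. We find both sides' average cutoffs to first order. With equally many types on the two sides, the short side's advantage begins at $d=\frac12\log^2 n$.

\vspace{\baselineskip}
The closest earlier results are approximations for other population models. \citet{Dag00} and \citet{Men15} derive fixed-point equations for large markets with random utilities, \citet{AL16} treat large schools, and \citet{ABZ23} relate large logit markets to matrix scaling. \citet{Arn22} predicts cutoff distributions for small schools and checks the predictions by simulation. Exact results for finite one-to-one markets include the integral formulas of \citet{Knu76} and \citet{Pit89}, and a coupon-collector identity of \citet{Ort26}. \citet{Mau20} combines the integral formulas with inclusion--exclusion over rotations, and shows that for certain symmetric preference distributions the two deferred acceptance procedures have the same output law. We also use an integral of Knuth's kind. The new step is that exponential masses turn the sum of the integrands into a Jacobian determinant. We know of no earlier exact identity between a random finite market and a smoothed one. The exponential assumption cannot be dropped (Remark~\ref{rem:needed}), and our distributional results do not cover the classical market with all masses equal to one.

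The model is in Section 2. Section 3 encodes stable matchings by trees. Section 4 proves the main theorem and applies it, and Section 5 treats discrete markets.

\section{Model}

Let $M$ and $W$ be nonempty finite sets of man and woman types, and let $N=M\cup W$. The \textbf{options} of a type $v$ are the types on the other side and $\no$, which stands for being single. Type $v$ ranks its options by a strict order $\succ_v$.

A \textbf{matching} $Q$ assigns a mass $Q_{mw}=Q_{wm}\ge0$ to each pair and a mass $Q_{v\no}\ge0$ of singles to each type. Its \textbf{population} is the vector $p$ with $p_v=\sum_uQ_{vu}$, summed over the options of $v$. For $A\subseteq N$ we write $p_A=\sum_{v\in A}p_v$, and likewise for other vectors. Option $u$ is \textbf{realized} for $v$ if $Q_{vu}>0$.

\begin{defn}
$Q$ is \textbf{stable} if no type has a realized option worse than $\no$, and there is no pair in which each type strictly prefers the other to one of its own realized options.
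\end{defn}

Let $f(p)$ be the set of stable matchings with population $p$. A matching in $f(p)$ is \textbf{man-optimal} if, for every man type, it first-order stochastically dominates every matching in $f(p)$.

\begin{example}\label{ex:pref}
We borrow the running example of \citet{ST26}, in which every type ranks $\no$ last and
\[
w_1\succ_{m_1}w_2,\qquad w_2\succ_{m_2}w_1,\qquad m_2\succ_{w_1}m_1,\qquad m_1\succ_{w_2}m_2.
\]
At $p=(1,1,1,1)$ the set $f(p)$ is a segment, and $f$ is discontinuous there.
\end{example}

There are two sources of randomness, which are independent of each other.

\begin{defn}
The population is \textbf{exponential} if the $p_v$ are independent exponential variables with rates $\lambda_v>0$. Its density is $\pi(p)=\prod_v\lambda_ve^{-\lambda_vp_v}$. We set $\lambda_\no=0$.
\end{defn}

\begin{defn}
Preferences have \textbf{independent costs} if they are generated as follows. Independently across pairs, each pair $e=\{m,w\}$ is either inadmissible, or admissible with costs $(x_{mw},x_{wm})\in(0,1)^2$. Type $v$ ranks admissible partners $u$ by increasing $x_{vu}$, then $\no$, then the inadmissible partners. We set $x_{v\no}=1$ and require that
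\[
F_e(a,b)=\Prob(e\text{ is admissible},\ x_{mw}\le a,\ x_{wm}\le b)
\]
be continuous on $[0,1]^2$. The costs are \textbf{connected} if the pairs for which $F_e$ is strictly increasing in each argument on $(0,1]^2$ form a connected graph on $N$.
\end{defn}

By continuity, ties have probability zero. For a vector $a\in[0,1]^N$, we abbreviate $F_e(a_m,a_w)$ to $F_e(a)$.

\section{Structure of \texorpdfstring{$f(p)$}{f(p)}}

Throughout this section preferences are fixed. We take one result from the literature.

\begin{lem}[Existence. \citealp{BB02}]\label{lem:exist}
$f(p)$ is nonempty for every $p\in\mathbb R_{++}^N$.
\end{lem}

We describe a matching by listing each type's marginal option.

\begin{defn}
A \textbf{stable tree} is a choice $c$ of one option $c_v$ for each type $v$ such that:
\begin{enumerate}
\item[(T1)] $c_v\succeq_v\no$, and if $u=c_v$ is a type, then $v\succ_uc_u$;
\item[(T2)] no pair has both $w\succ_mc_m$ and $m\succ_wc_w$;
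\item[(T3)] from every $v$, the path $v,c_v,c_{c_v},\ldots$ reaches $\no$.
\end{enumerate}
The types with $c_v=\no$ are the \textbf{roots} of $c$.
\end{defn}

Conditions (T1) and (T2) are variants of the ordinal bases of \citet{Sca67} and the fixed points of \citet{Ada00}. By (T3), the edges $\{v,c_v\}$ are distinct and form a spanning tree on $N\cup\{\no\}$.

For $y\in\mathbb R_+^N$, let $Q(c,y)$ put mass $y_v$ on $\{v,c_v\}$ and no mass elsewhere. Its population is $\Gamma_cy$, where
\[
(\Gamma_cy)_v=y_v+\sum_{u:\,c_u=v}y_u.
\]
Ordering types by their distance from $\no$ makes $\Gamma_c$ triangular with unit diagonal, so $\det\Gamma_c=1$. Let $D_v$ consist of $v$ and all types whose path passes through $v$. Then
\begin{equation}\label{eq:inverse}
(\Gamma_c^{-1}p)_v=\sum_{u\in D_v}\pm p_u,
\end{equation}
with a plus sign exactly when $u$ is on the same side as $v$.

The next lemma will be used for both the true market and the smoothed one. It is a standard argument about substitutes; compare \citet{BGH13} and \citet{GKW19}.

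\begin{lem}[Comparison]\label{lem:compare}
Give each type a level $\ell_v$ in a totally ordered set. Let levels determine a matching through nondecreasing functions,
\[
Q_{mw}=g_{mw}(\ell_m,\ell_w),\qquad Q_{v\no}=g_v(\ell_v).
\]
Suppose $\ell,\ell'$ give matchings $Q,Q'$ with finite populations $p,p'$, where $p_m\le p'_m$ for all $m$ and $p_w\ge p'_w$ for all $w$. Let
\[
S=\{m:\ell_m>\ell'_m\}\cup\{w:\ell_w<\ell'_w\}.
\]
Then $Q_{vu}=Q'_{vu}$ whenever $v\in S$ and $u\notin S$, including $u=\no$.
\end{lem}
\begin{proof}
Put $A=S\cap M$ and $B=S\cap W$. The pairs in $A\times B$ cancel from the left side of
\[
(p_A-p'_A)+(p'_B-p_B)=\sum_{m\in A,\,u\notin S}(Q_{mu}-Q'_{mu})+\sum_{w\in B,\,u\notin S}(Q'_{wu}-Q_{wu}).
\]
The left side is at most zero, and each term on the right is nonnegative. So each term is zero.
\end{proof}

\begin{lem}\label{lem:optimal}
Let $c$ be a stable tree, $y\in\mathbb R_+^N$, and $p=\Gamma_cy$. Then $Q(c,y)\in f(p)$. If $y_m>0$ for all $m\in M$, it is man-optimal. If $y_v>0$ for all $v\in N$, it is the only element of $f(p)$.
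\end{lem}
\begin{proof}
Write $Q=Q(c,y)$. By (T1), every realized option of $v$ is at least as good as $c_v$, which is at least as good as $\no$. Stability then follows from (T2).

Let a level of $v$ be a vector indexed by its options, from best to worst, of the form
\[
(\infty,\ldots,\infty,z,0,\ldots,0),
\]
with $z\in[0,\infty)$ placed no later than $\no$. The coordinatewise order on these vectors is total. Set $g_{mw}=\min\{\ell_m(w),\ell_w(m)\}$ and $g_v=\ell_v(\no)$. By (T1) and (T2), $Q$ arises from the levels $\ell_v$ that place $y_v$ at $c_v$.

Any $Q'\in f(p)$ also arises from levels. Let $\ell'_v$ place $Q'_{vu}$ at the worst realized option $u$ of $v$, with $\ell'_v=0$ if $p_v=0$. If one member of a pair has no mass, or ranks the other below its worst realized option, then $g_{mw}=0=Q'_{mw}$. Otherwise, by stability, the pair is the worst realized option of at least one member. That member's entry is $Q'_{mw}$, and the other's is $Q'_{mw}$ or $\infty$.

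Now suppose $y_m>0$ for all $m$, and define $S$ as in Lemma~\ref{lem:compare}. Suppose $v\in S$ and $u=c_v\notin S$.
\begin{itemize}
\item If $v$ is a man, then $\ell'_v<\ell_v$ and $y_v>0$ give $\ell'_v(u)<y_v$. So $Q'_{vu}<Q_{vu}$.
\item If $v$ is a woman, then $\ell'_v>\ell_v$ gives $\ell'_v(u)>y_v$. If $u\ne\no$, we also have $\ell'_u(v)\ge\ell_u(v)=\infty$. So $Q'_{vu}>Q_{vu}$.
\end{itemize}
Both cases contradict Lemma~\ref{lem:compare}. Thus $c$ maps $S$ into $S$, and $S$ is empty by (T3). For every $w\succ_mc_m$ we now have
\[
Q_{mw}=\ell_w(m)\ge\ell'_w(m)\ge Q'_{mw}.
\]
Since $Q$ gives $m$ no mass below $c_m$, it is man-optimal. If every $y_v$ is positive, the same argument applies with the sides exchanged. Together the two give $\ell=\ell'$, so $Q=Q'$.
\end{proof}

Call $p\in\mathbb R_{++}^N$ \textbf{strongly nondegenerate} if $p_A\ne p_B$ for all nonempty $A\subseteq M$ and $B\subseteq W$. Only finitely many hyperplanes are excluded. Uniqueness of the stable matching at such $p$ is due to \citet{BB02}, and the edge count in the next proof is that of \citet[Lemma 8]{ST26}.

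\begin{lem}\label{lem:cover}
If $p$ is strongly nondegenerate, then exactly one stable tree $c$ has $\Gamma_c^{-1}p\in\mathbb R_{++}^N$.
\end{lem}
\begin{proof}
Take $Q\in f(p)$, using Lemma~\ref{lem:exist}, and let $c_v$ be the worst realized option of $v$. View the support of $Q$ as a graph on $N\cup\{\no\}$. By stability, each edge has the form $\{v,c_v\}$. A component not containing $\no$ would have equal masses of men and women, so the graph is connected. It therefore has at least $|N|$ edges. Hence the edges $\{v,c_v\}$ are distinct and form a tree, which gives (T3).

If $u=c_v$ is a type, then $v$ is realized for $u$ and $c_u\ne v$, so $v\succ_uc_u$. The rest of (T1), and (T2), follow from stability. Thus $Q=Q(c,y)$ with $y$ positive. By Lemma~\ref{lem:optimal}, any other such tree would yield the same matching, and hence the same worst realized options.
\end{proof}

So the open cones $\Gamma_c\mathbb R_{++}^N$ are disjoint and cover almost all populations. On each, $f$ is single-valued and linear, and different cones give different supports. We call them the \textbf{linear pieces} of $f$.

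\begin{example}\label{ex:trees}
In Example~\ref{ex:pref}, three stable trees have men as roots:
\[
\begin{array}{cccc}
c_{m_1}&c_{m_2}&c_{w_1}&c_{w_2}\\\hline
\no&\no&m_2&m_1\\
\no&w_1&m_1&m_1\\
w_2&\no&m_2&m_2
\end{array}
\]
Three more have women as roots, so $f$ has six linear pieces.
\end{example}

\section{Distribution}

From here on the population is exponential. Let $Q$ be the almost surely unique stable matching, and let $C$ be its tree. We begin with fixed preferences.

\begin{thm}\label{thm:fixed}
Fix any preferences and let the population be exponential. For every stable tree $c$,
\[
\Prob(C=c)=\prod_{v\in N}\frac{\lambda_v}{\lambda_v+\lambda_{c_v}}.
\]
Given $C=c$, the masses $Q_{vc_v}$ are independent exponentials with rates $\lambda_v+\lambda_{c_v}$.
\end{thm}
\begin{proof}
The event $C=c$ is the event that $y=\Gamma_c^{-1}p$ is positive. Since $\det\Gamma_c=1$, the density of $y$ on this event is $\pi(\Gamma_cy)=\prod_v\lambda_ve^{-(\lambda_v+\lambda_{c_v})y_v}$.
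\end{proof}

With equal rates, the three trees displayed in Example~\ref{ex:trees} have probabilities $1/4$, $1/8$ and $1/8$. The total of six trees did not depend on the rankings chosen there.

\begin{cor}\label{cor:count}
Let $|M|=\alpha$ and $|W|=\beta$, and suppose every type ranks $\no$ last. Then $f$ has exactly $\binom{\alpha+\beta}{\alpha}$ linear pieces.
\end{cor}
\begin{proof}
By (T2), the roots of a stable tree all lie on one side. Let $t_j$ and $t'_j$ count the stable trees with $j\ge1$ man roots and $j\ge1$ woman roots, respectively. Take $\lambda_m=\theta$ and $\lambda_w=1-\theta$. The probabilities in Theorem~\ref{thm:fixed} sum to one, so
\[
\sum_{j=1}^{\alpha}t_j\theta^{-j}+\sum_{j=1}^{\beta}t'_j(1-\theta)^{-j}=\theta^{-\alpha}(1-\theta)^{-\beta}
\]
for all $\theta\in(0,1)$. Comparing Laurent expansions at $\theta=0$ gives $t_j=\binom{\alpha+\beta-j-1}{\beta-1}$. Hence $\sum_jt_j=\binom{\alpha+\beta-1}{\beta}$, and symmetrically $\sum_jt'_j=\binom{\alpha+\beta-1}{\alpha}$. Add the two.
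\end{proof}

This parallels the fact that all triangulations of a product of two simplices have the same size \citep{DRS10}.

Now let preferences have independent costs. The \textbf{cutoff} of $v$ is $X_v=x_{vC_v}$. It equals $1$ exactly when $v$ has singles, so the one number
\[
\tau^*_v=X_v+Q_{v\no}
\]
records both the cutoff and the mass of singles.

\begin{defn}
The \textbf{smoothed market} assigns to $\tau\in\mathbb R_{++}^N$ the cutoffs $a_v=\min\{\tau_v,1\}$, the masses of singles $(\tau_v-1)_+$, and the pair masses
\[
\mu_{mw}(a)=\mu_{wm}(a)=\frac{-\log\bigl(1-F_{mw}(a_m,a_w)\bigr)}{\lambda_m+\lambda_w}\in[0,\infty].
\]
Its population is $\Phi(\tau)$, where $\Phi_v(\tau)=(\tau_v-1)_++\sum_u\mu_{vu}(a)$.
\end{defn}

The map $\Phi$ is deterministic, and $\Phi(\tau)=p$ is the system stated in the introduction.

\begin{thm}\label{thm:main}
Let the population be exponential and let preferences have independent costs.
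\begin{enumerate}
\item[(a)] The variables $\Phi_v(\tau^*)$ are independent exponentials with rates $\lambda_v$.
\item[(b)] $\E\,Q_{mw}=\E\,\mu_{mw}(X)$ for every pair.
\item[(c)] If the costs are connected, then almost surely $\Phi(\tau)=p$ has a unique solution $\tau(p)$, and $\tau(p)$ has the same law as $\tau^*$.
\end{enumerate}
\end{thm}

With connected costs, then, the two markets have the same joint law of cutoffs and singles, and the same expected matching. The identity is one of distributions: $\Phi(\tau^*)$ is generally different from $p$.

\begin{example}
Let all pairs be admissible, with independent uniform costs, and let all rates be $1$. Whatever the sizes of $M$ and $W$, the variables
\[
Q_{v\no}-\tfrac12\sum_u\log(1-X_vX_u),\qquad v\in N,
\]
are independent standard exponentials.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

We first show that $\Phi$ is injective where it matters. We then compute the density of $\tau^*$ one tree at a time. Summing over trees produces the Jacobian of $\Phi$, and the theorem follows by a change of variables.

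\begin{lem}\label{lem:inverse}
Let the costs be connected. Suppose $\Phi(\tau)$ and $\Phi(\tau')$ are finite, and some coordinate of $\tau$ or $\tau'$ exceeds $1$. If $\Phi_m(\tau)\le\Phi_m(\tau')$ and $\Phi_w(\tau)\ge\Phi_w(\tau')$ for all $m,w$, then $\tau_m\le\tau'_m$ and $\tau_w\ge\tau'_w$ for all $m,w$. In particular, $\Phi(\tau)=\Phi(\tau')$ implies $\tau=\tau'$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:compare} with levels $\tau,\tau'$. For $v\in S$ we have $\tau_v\ne\tau'_v$ but $(\tau_v-1)_+=(\tau'_v-1)_+$, so both are at most $1$. Hence $S\ne N$.

If $S$ is nonempty, some pair $\{m,w\}$ with strictly increasing $F_{mw}$ has exactly one member in $S$. If it is $m$, then $a_m>a'_m$ and $a_w\ge a'_w$, so $\mu_{mw}(a)>\mu_{mw}(a')$. If it is $w$, then likewise $\mu_{mw}(a)<\mu_{mw}(a')$. Both contradict Lemma~\ref{lem:compare}, so $S$ is empty.
\end{proof}

Call the costs \textbf{regular} if each $F_e$ is $C^2$ on $[0,1]^2$, has a positive mixed derivative, and satisfies $F_e(1,1)<1$. Regular costs are connected, and they make $\Phi$ finite.

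Fix a nonempty $R\subseteq N$ and put $I=N\setminus R$. Let $\mathcal T_R$ be the set of all choices of options $c$ that satisfy (T3) and have root set $R$. Let $\Omega_R=(0,1)^I\times(1,\infty)^R$, and write $\partial_v$ for the derivative in $a_v$.

\begin{lem}\label{lem:density}
Let the costs be regular and let $c\in\mathcal T_R$. On the event $C=c$, the vector $\tau^*$ lies in $\Omega_R$ and has (unnormalized) density
\begin{equation}\label{eq:density}
\pi(\Phi(\tau))\prod_{v\in I}\partial_v\mu_{vc_v}(a).
\end{equation}
\end{lem}
\begin{proof}
Call $\{v,c_v\}$, for $v\in I$, a tree pair. Put $a_v=x_{vc_v}$, so $a_v=1$ on $R$. Then $c$ is a stable tree exactly when:
\begin{itemize}
\item each tree pair $\{v,u\}$, with $u=c_v$, is admissible and has $x_{uv}<a_u$;
\item no other pair is admissible with $x_{mw}<a_m$ and $x_{wm}<a_w$.
\end{itemize}
Distinct pairs are independent. For a tree pair, integrating its density over $x_{uv}\in(0,a_u)$ gives $\partial_vF_{vu}(a)$. So on the event that $c$ is a stable tree, $(a_v)_{v\in I}$ has density
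\[
\prod_{v\in I}\partial_vF_{vc_v}(a)\prod_{e\text{ not a tree pair}}\bigl(1-F_e(a)\bigr).
\]
Given such costs, Theorem~\ref{thm:fixed} supplies the probability that $C=c$ and the density of the masses of singles. Together these contribute the factor
\[
\prod_{v\in I}\frac{\lambda_v}{\lambda_v+\lambda_{c_v}}\prod_{v\in R}\lambda_ve^{-\lambda_v(\tau_v-1)}.
\]
The definition of $\mu$ gives
\[
\frac{\partial_vF_{vu}}{\lambda_v+\lambda_u}=(1-F_{vu})\,\partial_v\mu_{vu},\qquad
\prod_e(1-F_e)=\exp\Bigl(-\sum_v\lambda_v\sum_u\mu_{vu}\Bigr).
\]
Substituting these into the product of the two previous displays yields \eqref{eq:density}.
\end{proof}

\begin{lem}\label{lem:jacobian}
For regular costs and $\tau\in\Omega_R$,
\[
\sum_{c\in\mathcal T_R}\prod_{v\in I}\partial_v\mu_{vc_v}(a)=\det D\Phi(\tau).
\]
\end{lem}
\begin{proof}
We use the directed matrix-tree theorem \citep{Tut48}, with $R$ merged into one root. Given weights $\omega_{vu}$ for $v\in I$ and $u\in N\setminus\{v\}$, let $\Lambda$ be the $I\times I$ matrix with $\Lambda_{vv}=\sum_{u\in N\setminus\{v\}}\omega_{vu}$ and $\Lambda_{vu}=-\omega_{vu}$ off the diagonal. The theorem states that $\det\Lambda=\sum_c\prod_{v\in I}\omega_{vc_v}$, summed over the maps $c:I\to N$ under which every path reaches $R$.

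Take $\omega_{vu}=\partial_v\mu_{vu}$ for types on opposite sides, and $\omega_{vu}=0$ otherwise. Then $\det\Lambda$ is the sum in the lemma.

The columns of $D\Phi$ indexed by $R$ are the corresponding unit vectors, so its determinant is that of its $I\times I$ block. In this block,
\[
\frac{\partial\Phi_v}{\partial\tau_v}=\Lambda_{vv},\qquad
\frac{\partial\Phi_u}{\partial\tau_v}=\omega_{vu}\quad(u\ne v).
\]
Each nonzero off-diagonal entry joins a man to a woman. Negating the women's rows and columns therefore turns the block into $\Lambda^{\mathsf T}$, and leaves the determinant unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove (a) and (b) for regular costs, extend them by approximation, and then deduce (c).

\emph{Part (a), regular costs.} Let $\Omega$ be the union of the disjoint open sets $\Omega_R$. By Lemmas~\ref{lem:density} and~\ref{lem:jacobian}, $\tau^*$ has density $\pi(\Phi(\tau))\det D\Phi(\tau)$ on $\Omega$. There $\Phi$ is $C^1$ with positive Jacobian, and it is injective by Lemma~\ref{lem:inverse}. So $\Phi(\tau^*)$ has density $\pi\mathbf 1_{\Phi(\Omega)}$. This density and $\pi$ both integrate to one, so they agree almost everywhere.

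\emph{Part (b), regular costs.} Fix a pair $e=\{m,w\}$. Let $H=-\log(1-F_e(X))$ and $J=\mathbf 1\{Q_e>0\}$. For $t\in(0,1]$, consider the market in which $F_e$ is replaced by $1-(1-F_e)^t$. This is again a regular distribution function, because $z\mapsto1-(1-z)^t$ vanishes at $0$ and is smooth and convex on $[0,1)$, with positive derivative. The replacement multiplies $\mu_e$ by $t$, so it multiplies \eqref{eq:density} by $t^Je^{(1-t)H}$. Total probability is one in both markets, and hence
\begin{equation}\label{eq:tilt}
\E\bigl[t^Je^{(1-t)H}\bigr]=1,\qquad0<t\le1.
\end{equation}
Taking $t=1/2$ gives $\E e^{H/2}\le2$. We may therefore differentiate \eqref{eq:tilt} from the left at $t=1$, and obtain
\begin{equation}\label{eq:mean}
\E H=\Prob(Q_e>0).
\end{equation}
By Theorem~\ref{thm:fixed}, $\E Q_e=\Prob(Q_e>0)/(\lambda_m+\lambda_w)$, so \eqref{eq:mean} is (b).

\emph{General costs.} For $j\ge3$, perturb each pair independently. With probability $1/j$, make it inadmissible. With probability $1/j$, make it admissible with independent uniform costs. Otherwise keep its status, and replace each cost $x$ by an independent $\mathrm{Beta}(i,j+1-i)$ variable, where $i=\lceil jx\rceil$. The new costs have a polynomial density that is at least $1/j$ and has total mass below one. So they are regular.

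The perturbed statuses and costs converge in probability to the original ones. Since $F_e$ is continuous, $F_e^{(j)}\to F_e$ uniformly. Use the same $p$ for all $j$. With probability tending to one, the admissible pairs and their rankings are unchanged, and then so are $C$ and $Q$. It follows that $\Phi^{(j)}(\tau^{*(j)})\to\Phi(\tau^*)$ in probability in $[0,\infty]^N$, which proves (a). Likewise $H^{(j)}\to H$ in probability. The bound $\E e^{H^{(j)}/2}\le2$ gives uniform integrability, so \eqref{eq:mean} passes to the limit.

\emph{Part (c).} Let $U$ be the open set of $\tau$ such that $\Phi(\tau)$ is finite and some coordinate of $\tau$ exceeds $1$. By (a) and (T3), $\tau^*\in U$ almost surely. By Lemma~\ref{lem:inverse}, each point of $\Phi(U)$ has exactly one preimage in $\mathbb R_{++}^N$. Since $\Phi$ is continuous and $U$ is $\sigma$-compact, $\Phi(U)$ and the inverse on it are Borel. By (a), $p\in\Phi(U)$ almost surely, and $\Phi^{-1}(p)$ has the law of $\Phi^{-1}(\Phi(\tau^*))=\tau^*$.
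\end{proof}

\begin{rem}
By \eqref{eq:inverse}, adding a little mass to type $v$ changes $Q$ exactly along the path from $v$ to $\no$ in $C$. For regular costs, \eqref{eq:density} says that given $\tau^*$, the tree $C$ has probability proportional to a product of edge weights. By the theorem of \citet{Wil96} on such trees, the path from $v$ to the roots is a loop-erased random walk. The walk steps from $u$ to $u'$ with probability proportional to $\partial_u\mu_{uu'}(X)$.
\end{rem}

\begin{rem}\label{rem:needed}
Exponential masses are necessary. Take one type per side, with independent positive masses whose survival functions $S_m,S_w$ are continuous. Let the pair be admissible with probability $q\in(0,1)$. Both types have singles only when the pair is inadmissible, so for $x,y\ge0$,
\[
\Prob(Q_{m\no}>x,\ Q_{w\no}>y)=(1-q)S_m(x)S_w(y).
\]
In a uniquely solvable smoothed market, with any deterministic function in place of $\mu$, this probability is $S_m(\kappa+x)S_w(\kappa+y)$, where $\kappa$ is the function's value at $(1,1)$. If the two agree for every $q$, then $S_v(\kappa+x)=S_v(\kappa)S_v(x)$ for all $x\ge0$ and uncountably many $\kappa$. This forces both masses to be exponential.
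\end{rem}

\subsection{Correlation and competition}

In the smoothed market, cutoffs are monotone functions of independent variables. This gives a correlation inequality for the true market.

\begin{cor}
Let the population be exponential and the costs independent and connected. Any two bounded measurable functions of $\tau^*$ that are nondecreasing in the men's coordinates and nonincreasing in the women's have nonnegative covariance. In particular,
\[
\operatorname{Cov}(X_m,X_{m'})\ge0,\qquad\operatorname{Cov}(X_w,X_{w'})\ge0,\qquad\operatorname{Cov}(X_m,X_w)\le0.
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(c), we may replace $\tau^*$ by $\tau(p)$. By Lemma~\ref{lem:inverse}, on a set of probability one both functions are then nondecreasing in the independent variables $p_m$ and $-p_w$. Nondecreasing functions of independent variables have nonnegative covariance \citep{EPW67}.
\end{proof}

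We next consider the advantage of the short side, found by \citet{AKL17} in one-to-one markets. For those markets, \citet{KMQ21} show that it appears when preference lists have length of order $\log^2n$. \citet{PS25} find the sharp threshold for matching the whole short side, and a lower bound on the long side's rank. With exponential masses, we can compute both sides' average cutoffs through the entire transition.

Let $|W|=n$ and $|M|=n+k$, and let all rates be $1$. Each pair is admissible with probability $\delta=d/n$, and then has independent uniform costs. A type has about $d$ admissible partners, so the quantities
\[
r_M=\delta\sum_mX_m,\qquad r_W=\delta\sum_wX_w
\]
express average cutoffs on the scale of ranks. The short side is the one with less total mass. We write $\sim$ when a ratio tends to one in probability.

\begin{prop}\label{prop:short}
In this market, let $n\to\infty$ with $0\le k=o(n)$, $d\le n$, and $d\to\infty$. Put $L=\log\frac{n}{k+\sqrt n}$. Then
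\[
r_{\mathrm{short}}\sim\min\bigl\{\sqrt{2d},\,2L\bigr\},\qquad
r_{\mathrm{long}}\sim\max\bigl\{\sqrt{2d},\,d/L\bigr\}.
\]
\end{prop}

For $k=0$, this gives $r_{\mathrm{long}}/r_{\mathrm{short}}\sim\max\{1,\,2d/\log^2n\}$.

\begin{proof}
Put $s_v=Q_{v\no}$ and $t_{vu}=\delta X_vX_u$ for types on opposite sides. By Theorem~\ref{thm:main}(a), the variables
\[
Z_v=s_v-\tfrac12\sum_u\log(1-t_{vu})
\]
are independent standard exponentials. The imbalance $\Delta=p_M-p_W$ equals $s_M-s_W$. Let $G_M(x)=\sum_m(Z_m-x)_+$, and define $G_W$ likewise. With probability tending to one:
\begin{enumerate}
\item[(i)] $\max_vZ_v\le2\log n$, the sums $Z_M$ and $Z_W$ are $(1+o(1))n$, and fewer than $n/4$ types on each side have $Z_v<1/4$;
\item[(ii)] $G_M(x)$ and $G_W(x)$ lie between $ne^{-x}/10$ and $10ne^{-x}$ for all $0\le x\le\frac34\log n$;
\item[(iii)] $\log(n/|\Delta|)=(1+o(1))L$, and hence $|\Delta|>10n^{1/4}$.
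\end{enumerate}
Item (i) follows from a union bound and the law of large numbers, since $1-e^{-1/4}<1/4$. For (ii), $G_M(x)$ has mean $|M|e^{-x}$ and variance at most $2|M|e^{-x}$. By Chebyshev's inequality, it is within half its mean of that mean at all integers $0\le x\le\frac34\log n+1$, except with probability $O(n^{-1/4})$. Monotonicity covers the other $x$, and $G_W$ is the same. For (iii), the central limit theorem shows that $|\Delta|/(k+\sqrt n)$ and its reciprocal are bounded in probability. Also $L\to\infty$ and $L\le\frac12\log n$. We work on these events.

\emph{Step 1: every $t_{mw}$ is small.} Let $\Theta=\sum_{m,w}t_{mw}=r_Mr_W/\delta$. We claim $\Theta\ge n/11$. If each side has at least $n/2$ roots, then $\Theta\ge dn/4$. Otherwise, by (i), one side has at least $n/4$ types $v$ with $s_v=0$ and $Z_v\ge1/4$. For each of them,
\[
\sum_ut_{vu}\ge1-\prod_u(1-t_{vu})=1-e^{-2Z_v}>0.39,
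\]
which proves the claim. The matrix $(t_{mw})$ has rank one, so each entry is its row sum times its column sum, divided by $\Theta$. These sums are at most $2\max_vZ_v\le4\log n$. Hence $t_{mw}\le176(\log n)^2/n$.

\emph{Step 2: reduction to two equations.} By Step 1, there is $\varepsilon=o(1)$ such that
\[
\tfrac12X_mr_W\le Z_m-s_m\le\tfrac12(1+\varepsilon)X_mr_W
\]
for all $m$. Since $X_m=1$ whenever $s_m>0$, it follows that
\[
\bigl(Z_m-\tfrac12(1+\varepsilon)r_W\bigr)_+\le s_m\le\bigl(Z_m-\tfrac12r_W\bigr)_+.
\]
By continuity, $s_M=G_M(\xi)$ for some $\xi\sim r_W/2$. Likewise $s_W=G_W(\eta)$ for some $\eta\sim r_M/2$. Now $\xi\eta\sim\delta\Theta/4\ge d/44\to\infty$, so (ii) shows that $\min\{s_M,s_W\}=o(n)$. Since $Z_M-s_M=Z_W-s_W\sim\Theta/2$, we get $\Theta\sim2n$. Thus
\begin{equation}\label{eq:two}
\xi\eta\sim d/2,\qquad G_M(\xi)-G_W(\eta)=\Delta.
\end{equation}

\emph{Step 3: solution.} Suppose $\Delta>0$; the other case is symmetric. Since $G_M(\xi)\ge\Delta>10n^{1/4}$, item (ii) gives $\xi<\frac34\log n$. If $\eta\le\frac34\log n$, then (ii) also applies to $G_W(\eta)$. If not, then $G_W(\eta)$ and $ne^{-\eta}$ are both below $\Delta$. In either case, \eqref{eq:two} shows that $ne^{-\xi}$ is within a constant factor of $\max\{\Delta,ne^{-\eta}\}$. So
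\[
\xi=\min\{\log(n/\Delta),\eta\}+O(1).
\]
Since $\xi\eta\to\infty$, this forces $\eta\to\infty$, and hence $\xi\sim\min\{L,\eta\}$. Combining this with $\xi\eta\sim d/2$ gives $\xi\sim\min\{L,\sqrt{d/2}\}$. Finally, $r_W\sim2\xi$ and $r_M\sim d/\xi$.
\end{proof}

\section{Discrete markets}

\citet{ST26} show that rescaled discrete markets converge to the continuum market when its stable matching is unique. With geometric counts, we show that no limit is needed to recover the law of the tree.

Suppose $\lambda_m\le1$ for all $m$. The counts $K_v$ are \textbf{geometric} if they are independent of each other and of preferences, with
\begin{align*}
\Prob(K_m=j)&=\lambda_m\sigma_m^{\,j-1}\quad(j\ge1), & \sigma_m&=1-\lambda_m,\\
\Prob(K_w=j)&=\lambda_w\sigma_w^{\,j+1}\quad(j\ge0), & \sigma_w&=1/(1+\lambda_w).
\end{align*}
Here $0^0=1$. Each $K_v$ has mean $1/\lambda_v$, as $p_v$ does.

Now $f(K)$ can be multi-valued with positive probability, so we select the man-optimal matching. Let $\widehat C_m$ be the worst realized option of $m$ in it. Let $\widehat C_w$ be the best option of $w$ among $\no$ and the types $m$ with $w\succ_m\widehat C_m$. In words, $\widehat C_w$ is her best acceptable rejected applicant, if she has one.

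\begin{thm}\label{thm:discrete}
Let the counts be geometric. For every preference profile, the man-optimal matching in $f(K)$ is integral, and $\widehat C$ has the same law as the tree $C$ of the exponential population with the same rates. Consequently, if the costs are independent and connected, the cutoffs $(x_{v\widehat C_v})_{v\in N}$ have the same joint law as $(\min\{\tau_v(p),1\})_{v\in N}$.
\end{thm}
\begin{proof}
We assign integer points to cones by a small shift, a standard device in lattice-point counting \citep{KV08}. Let $k$ be an integer vector with $k_m\ge1$ and $k_w\ge0$. Take $0<\varepsilon<1/|N|$, and put $p_m=k_m-\varepsilon$ and $p_w=k_w+\varepsilon$. Then $p$ is strongly nondegenerate, because $p_B-p_A$ is an integer plus $\varepsilon(|A|+|B|)$.

For a stable tree $c$, let $z=\Gamma_c^{-1}k$. By \eqref{eq:inverse}, $z$ is integral and
\[
(\Gamma_c^{-1}p)_m=z_m-\varepsilon|D_m|,\qquad(\Gamma_c^{-1}p)_w=z_w+\varepsilon|D_w|.
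\]
By Lemma~\ref{lem:cover}, exactly one stable tree therefore has $z_m\ge1$ for all $m$ and $z_w\ge0$ for all $w$. By Lemma~\ref{lem:optimal}, $Q(c,z)$ is the man-optimal matching at $k$. Since $z_m\ge1$, we have $\widehat C_m=c_m$, and then (T1) and (T2) give $\widehat C_w=c_w$.

Thus $\Prob(\widehat C=c)$ is the sum of $\Prob(K=\Gamma_cz)$ over all integer $z$ with $z_m\ge1$ and $z_w\ge0$. This sum factors over types. Writing $u=c_v$ and $\sigma_\no=1$, the factor of a man $v$ is
\[
\sum_{j\ge1}\lambda_v\sigma_v^{\,j-1}\sigma_u^{\,j}=\frac{\lambda_v\sigma_u}{1-\sigma_v\sigma_u},
\]
and the factor of a woman $v$ is
\[
\sum_{j\ge0}\lambda_v\sigma_v^{\,j+1}\sigma_u^{\,j}=\frac{\lambda_v\sigma_v}{1-\sigma_v\sigma_u}.
\]
Both equal $1$ when $u=\no$. Otherwise both equal $\lambda_v/(\lambda_v+\lambda_u)$, because $1-\sigma_m\sigma_w=(\lambda_m+\lambda_w)\sigma_w$. These are the factors in Theorem~\ref{thm:fixed}. The last claim follows by conditioning on the costs and applying Theorem~\ref{thm:main}(c).
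\end{proof}

The law in Theorem~\ref{thm:fixed} depends only on ratios of rates. Scaling up all mean counts by a common factor therefore leaves the law of the cutoffs unchanged.

\begin{example}
Let $\lambda_m=1$ for all $m$, so that each man type is one student. Each woman type is a school with a geometric capacity of mean $q_w=1/\lambda_w$. The man-optimal matching is the outcome of student-proposing deferred acceptance. Suppose the costs are independent and connected. Then the students' realized costs and the schools' cutoffs have exactly the joint law of the cutoffs in the smoothed market with
\[
\mu_{mw}(a)=-\frac{q_w}{1+q_w}\log\bigl(1-F_{mw}(a_m,a_w)\bigr),
\]
and with exponential masses of mean $1$ for students and $q_w$ for schools.
\end{example}

\section{Conclusion}

Because the stable matching is unique at almost every population, the cones of the stable trees partition the space of populations up to a null set. Exponential masses give each cone a probability in product form. When costs are independent across pairs, summing over trees gives the Jacobian of a smoothed market. For connected costs, that market then reproduces the law of the cutoffs at every size.

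The argument needs both exponential (or geometric) masses and independence across pairs. We leave open how well the same equations approximate markets with other mass distributions.

\end{document}
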